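# Universal estimators that are optimal for every kernel and every measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temlyakov constructed a regression estimator with error $(\ln m/m)^{r/(1+2r)}$ on classes defined by restricted best $n$-term approximation, for systems whose entropy numbers $\epsilon_n$ in the uniform norm decay exponentially. We construct an estimator that depends only on the system and attains, up to a constant, the minimax accuracy of each such class. This holds simultaneously for all marginal measures, all rates of approximation and all bounds on the coefficients, with exponential confidence and no logarithmic loss. The only assumption on the system is $\sum\epsilon_n^2<\infty$, and we show that no weaker condition on the decay of the $\epsilon_n$ suffices.

## 1. Introduction. Setting. Known results

A universal estimator should perform as well as an estimator that is told which class contains the regression function. For the classes studied by Temlyakov [T], the best possible accuracy depends on the system and on the unknown marginal measure, whereas the main theorem of [T] gives one rate for all of them. We replace that rate by the best possible accuracy itself.

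Let $X\subset\mathbb R^d$ be compact and let $\rho$ be a Borel probability measure on $X\times[-1,1]$. Any other known bound on $|y|$ reduces to this one by scaling. Let $\mu=\rho_X$ be the marginal measure and $f_\rho(x)=\mathbb E(y|x)\in[-1,1]$ the regression function. The data $\mathbf z=((x_i,y_i))_{i=1}^m$ are distributed according to $\rho^m$. We write $\|\cdot\|$ for the norm of $L_2(\mu)$, $d(\cdot,\cdot)$ for the corresponding distance, $\|\cdot\|_\infty$ for the supremum norm, and

$$\|h\|_{\mathbf x}^2:=\frac1m\sum_{i=1}^m h(x_i)^2,\qquad \mathcal E_{\mathbf z}(h):=\frac1m\sum_{i=1}^m(h(x_i)-y_i)^2 .$$

The letters $C,c$ denote positive absolute constants. The symbols $\ll$, $\gg$, $\asymp$ hide constants independent of $m$ and $\mu$.

Let $\mathcal S$ be a system of bounded Borel functions on $X$, not all zero. The main example is $\mathcal K=\{K(\cdot,u)\}_{u\in\Omega}$ for a kernel $K$. Let $e_n(\mathcal S)$ be the infimum of those $\epsilon$ for which $n$ closed $\|\cdot\|_\infty$-balls of radius $\epsilon$ with centers in $\mathcal S$ cover $\mathcal S$. Put $\epsilon_n:=e_{2^n}(\mathcal S)$ for $n\ge1$ and $\epsilon_0:=\sup_{g\in\mathcal S}\|g\|_\infty$. Define

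$$\Sigma_{n,b}:=\Big\{\sum_{i=1}^nc_ig_i:\ g_i\in\mathcal S,\ \sum_{i=1}^n|c_i|\le b\Big\},\qquad \sigma_{n,b}(f):=d(f,\Sigma_{n,b}).$$

For $b>0$ and any sequence $\tau$ of nonnegative numbers tending to zero, let

$$A^\tau(\mathcal S,b,\mu):=\{f\in L_2(\mu):\ \sigma_{n,b}(f)\le\tau_n,\ n=1,2,\dots\}.$$

The choice $\tau_n=Dn^{-r}$ gives the class $A^r(\mathcal S,D,b,\mu)$ of [T].

Let $\mathcal M(\Theta,\mu)$ be the set of all $\rho$ with $\rho_X=\mu$ and $f_\rho\in\Theta$. The accuracy confidence function of [DKPT] is

$$\mathbf{AC}_m(\mathcal M(\Theta,\mu),\eta):=\inf_{f_{\mathbf z}}\sup_{\rho\in\mathcal M(\Theta,\mu)}\rho^m\{\mathbf z:\|f_{\mathbf z}-f_\rho\|\ge\eta\}.$$

The infimum is over all estimators, including those that know $\Theta$ and $\mu$. We define the *minimax accuracy* $\eta_m$ and its variant $\eta_m^*$ by

$$\eta_m(\Theta,\mu):=\inf\{\eta>0:\mathbf{AC}_m(\mathcal M(\Theta,\mu),\eta)<1/2\},\qquad \eta_m^*:=\eta_m+m^{-1/2}.$$

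For every nonzero class $A^\tau$ the two have the same order as $m\to\infty$ (see Section 7).

The main result of [T] can be stated as follows.

**Theorem 1.1** ([T, Theorem 3.1]). *Suppose that for some $\gamma>0$*

$$\epsilon_0\le C_1,\qquad e_n(\mathcal S)\le C_2n^{-\gamma},\quad n\ge1, \tag{1.1}$$

*and fix $D,b,R>0$. There are an estimator and constants $C',c'>0$, all depending on these parameters, such that for $0<r\le R$, every $\mu$ and every $\rho\in\mathcal M(A^r(\mathcal S,D,b,\mu),\mu)$,*

$$\rho^m\{\mathbf z:\|f_{\mathbf z}-f_\rho\|\ge\eta\}\le Ce^{-c'm\eta^2}\quad\text{for}\quad\eta\ge C'(\ln m/m)^{\frac r{1+2r}}.$$

Condition (1.1) says that $\epsilon_n$ decays exponentially. We assume only

$$\Lambda:=\Big(\sum_{n\ge0}\epsilon_n^2\Big)^{1/2}<\infty. \tag{1.2}$$

Our main result, Theorem 4.1, gives one estimator whose error on every class $\Theta=A^\tau(\mathcal S,b,\mu)$ is at most

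$$C(1+b\Lambda)\,\eta_m^*(\Theta,\mu)$$

with exponential confidence. The estimator does not know $\tau$, $b$ or $\mu$. Theorem 5.1 shows that (1.2) is sharp, and Theorem 6.1 gives explicit rates under (1.1). Sections 2 and 3 contain the tools. We compare the results with other work in Section 7.

Besides the standard inequalities of probability and information theory, we use two known results, both only in Section 6.

**Theorem 1.2** ([BP]; [VW, Theorem 2.6.9]). *Let $F$ be a class of measurable functions bounded by $1$ that has an $\epsilon$-net in $L_2(\mu)$ of cardinality at most $A\epsilon^{-V}$ for every $0<\epsilon<1$. Then the closed convex hull of $F$ has an $\epsilon$-net of cardinality at most $\exp(C(A,V)\epsilon^{-2V/(V+2)})$.*

**Lemma 1.1** ([Mas, Lemma 4.10]). *If $N\ge4n$, there are at least $(N/n)^{n/5}$ subsets of $\{1,\dots,N\}$ of size $n$ whose pairwise symmetric differences have size at least $n/2$.*

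## 2. Discretization of the norm

For a class $F$ of bounded Borel functions, let $N(F,\epsilon)$ be the least number of closed $\|\cdot\|_\infty$-balls of radius $\epsilon$, with arbitrary Borel centers, that cover $F$. Put

$$\mathcal I(F):=\int_0^\infty\epsilon\ln N(F,\epsilon)\,d\epsilon .$$

The next proof uses the level set decomposition of [BLM], which is standard in sampling discretization (see [DPSTT]). Since we allow a constant distortion, the entropy enters through $\mathcal I(F)$ rather than through Dudley's integral.

**Lemma 2.1.** *Let the functions in $F$ be bounded by $B$, and let $t\ge1$. With probability at least $1-2e^{-t}$, all $h\in F$ satisfy*

$$\|h\|_{\mathbf x}\le6\|h\|+\Delta,\qquad\|h\|\le6\|h\|_{\mathbf x}+\Delta,\qquad\Delta:=17\Big(\frac{\mathcal I(F)+B^2t}{m}\Big)^{1/2}.$$

*Proof.* We may assume $\mathcal I(F)<\infty$. For $j\ge1$ put $a_j=2^{-j}B$ and fix an $(a_j/4)$-net of cardinality $N_j=N(F,a_j/4)$. For $h\in F$, let $h_j$ be a nearest element of this net and let $E_j(h)=\{|h_j|>3a_j/4\}$. Then

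$$\{|h|>a_j\}\subset E_j(h)\subset\{|h|>a_j/2\}.$$

Summing geometric series, we get pointwise

$$\tfrac13h^2\le\sum_{j\ge1}a_j^2\mathbf 1_{E_j(h)}\le\tfrac{16}3h^2. \tag{2.1}$$

Let $\mu_{\mathbf x}$ be the empirical measure. For a fixed set $E$, the binomial variable $S=m\mu_{\mathbf x}(E)$ satisfies $\mathbb Ee^{S}\le e^{2m\mu(E)}$ and $\mathbb Ee^{-S}\le e^{-m\mu(E)/2}$. By Markov's inequality, with probability at least $1-2e^{-s}$,

$$\nu(E)\le2\nu'(E)+2s/m \tag{2.2}$$

for both orderings $(\nu,\nu')$ of the pair $\mu,\mu_{\mathbf x}$.

For each $j$ there are at most $N_j$ sets $E_j(h)$. We apply (2.2) to them with $s_j=\ln N_j+t+j$. The total probability of failure is at most $2e^{-t}$. Outside this event, (2.1) gives

$$\int h^2d\nu\le32\int h^2d\nu'+\frac6m\sum_ja_j^2s_j .$$

Since $\int_{a_j/8}^{a_j/4}\epsilon\,d\epsilon=3a_j^2/128$, we have $\sum_j a_j^2\ln N_j\le43\,\mathcal I(F)$. Also $\sum_j a_j^2(t+j)\le B^2t$. Taking square roots completes the proof. ∎

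**Lemma 2.2.** $\mathcal I(\Sigma_{n,b})\le10\,nb^2\Lambda^2$.

*Proof.* We have $\log_2N(\mathcal S,\epsilon)\le\#\{k\ge0:\epsilon_k\ge\epsilon\}$, so $\mathcal I(\mathcal S)\le\Lambda^2/2$. The ball of radius $b$ in $\ell_1^n$ contains a $(b\epsilon/\epsilon_0)$-net with at most $(1+2\epsilon_0/\epsilon)^n$ points. Approximating the coefficients and the elements $g_i$ separately, we get

$$\ln N(\Sigma_{n,b},2b\epsilon)\le n\ln N(\mathcal S,\epsilon)+n\ln(1+2\epsilon_0/\epsilon). \tag{2.3}$$

The left side vanishes for $\epsilon\ge\epsilon_0$. Hence $\mathcal I(\Sigma_{n,b})\le4b^2n(\Lambda^2/2+2\epsilon_0^2)\le10nb^2\Lambda^2$. ∎

## 3. Local structure of approximation classes

In Sections 3 and 4 we write

$$\Theta=A^\tau(\mathcal S,b,\mu),\qquad\omega=\eta_m^*(\Theta,\mu),\qquad M=1+b\epsilon_0,\qquad\kappa=1+b\Lambda .$$

Note that $m\omega^2\ge1$ and $M\le\kappa$.

By Section 2, the sample determines the norm on $\Sigma_{n,b}$ up to a constant factor and an additive error of order $\kappa(n/m)^{1/2}$. We show that $n\le Cm\omega^2$ terms always suffice, so that this error is harmless. We begin with the usual consequence of Fano's inequality (compare [YB], [DKPT]).

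**Lemma 3.1.** *Let $\eta>\eta_m(\Theta,\mu)$. Suppose that $h_1,\dots,h_N\in\Theta$ satisfy $\|h_i\|_\infty\le1/2$ and $2\eta\le\|h_i-h_k\|\le\Delta$ for $i\ne k$. Then $\ln N\le3m\Delta^2+2$.*

*Proof.* Define $\rho_i\in\mathcal M(\Theta,\mu)$ by letting $y=\pm1$ with conditional probabilities $(1\pm h_i(x))/2$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives

$$\mathrm{KL}(\rho_i,\rho_k)\le\int\frac{(h_i-h_k)^2}{1-h_k^2}\,d\mu\le\tfrac43\|h_i-h_k\|^2. \tag{3.1}$$

Some estimator has error less than $\eta$ with probability at least $1/2$ under every $\rho_i$. Choosing the $h_k$ nearest to it identifies $i$ with probability at least $1/2$. Fano's inequality gives $\frac12\ln N\le\frac43m\Delta^2+\ln2$. ∎

The next lemma is the key geometric step. If a single function is badly approximated by short sums, then the short sums contain a large Euclidean ball.

**Lemma 3.2.** *Let $f$ belong to the $L_2(\mu)$-closure of $\bigcup_n\Sigma_{n,b}$, let $l\ge1$, and suppose $\sigma:=\sigma_{2l,b}(f)>0$. Then there is an $l$-dimensional space $V$ of functions, on which $\|\cdot\|$ is a norm, such that*

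$$\{h\in V:\|h\|\le\sigma/2\}\subset\Sigma_{l+1,b}.$$

*Proof.* Choose $f'=\sum_{i=1}^Np_i^0g_i$ with $g_i\in\pm b\mathcal S$, $p_i^0\ge0$, $\sum p_i^0\le1$ and $\|f-f'\|<\sigma/4$. Repeating the $g_i$ if necessary, we may assume that $p^0$ lies in the polytope

$$\Pi=\Big\{p\in\mathbb R^N:\ 0\le p_i\le1/l,\ \sum p_i\le1\Big\}.$$

Put $s=3\sigma/4$, and let $p$ minimize over $\Pi$ the function

$$\Phi(p)=\Big\|f'-\sum p_ig_i\Big\|^2-ls^2\sum p_i^2 .$$

We have $\Phi(p)\le\Phi(p^0)\le0$ and $\sum p_i^2\le1/l$. Thus $\|f'-\sum p_ig_i\|\le s$, and so $\|f-\sum p_ig_i\|<\sigma$. Therefore $p$ has at least $2l+1$ nonzero coordinates. At most $l$ of them equal $1/l$, so there is a set $T$ of $l+1$ indices with $0<p_i<1/l$.

Let $v$ be supported on $T$ with $\sum v_i=0$. Then $p\pm tv\in\Pi$ for small $t$, so the second derivative of $\Phi$ in the direction $v$ is nonnegative. Hence

$$\Big\|\sum v_ig_i\Big\|^2\ge ls^2\sum v_i^2\ge\frac{ls^2}{l+1}\Big(\sum|v_i|\Big)^2\ge\frac{\sigma^2}4\Big(\sum|v_i|\Big)^2 .$$

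The functions $\sum v_ig_i$ form the required space. ∎

**Lemma 3.3.** *Let $f\in\Theta$, $Q\ge1$ and $\delta\ge16QM\omega$. Let $n$ be the least positive integer with $\sigma_{n,b}(f)<\delta$.*

(a) *We have $n\le600\,m\omega^2$.*

(b) *If $v_1,\dots,v_N\in\Sigma_{n,2b}$ satisfy $\|v_i-f\|\le Q\delta$ and $\|v_i-v_k\|\ge\delta$ for $i\ne k$, then $\ln N\le50Q^2m\omega^2$.*

*Proof.* By the choice of $n$,

$$\delta\le\sigma_{k,b}(f)\le\tau_k,\qquad1\le k<n. \tag{3.2}$$

(a) We may assume $n\ge3$. Put $l=\lfloor(n-1)/2\rfloor$, so that $\sigma_{2l,b}(f)\ge\delta$. Let $U$ be the ball of radius $4\omega$ about zero in the space $V$ of Lemma 3.2. Since $\delta/2\ge2M\cdot4\omega$, we have $U\subset\Sigma_{l+1,b/(2M)}$.

Thus each $h\in U$ satisfies $\|h\|_\infty\le1/2$, and $\sigma_{k,b}(h)=0$ for $k>l$. For $k\le l$, (3.2) gives $\sigma_{k,b}(h)\le4\omega\le\tau_k$. Hence $U\subset\Theta$.

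By comparison of volumes, $U$ contains $2^l$ points with mutual distances in $[2\omega,8\omega]$. Lemma 3.1 with $\eta=\omega$ gives $l\ln2\le194m\omega^2$. Therefore $n\le2l+2\le600m\omega^2$.

(b) Put $\lambda=2\omega/\delta\le1/(8QM)$ and $h_i=\lambda v_i$. Then $h_i\in\Sigma_{n,b}$ and $\|h_i\|_\infty\le1/2$. For $k<n$, the inclusion $\lambda\Sigma_{k,b}\subset\Sigma_{k,b}$ and (3.2) give

$$\sigma_{k,b}(h_i)\le\lambda\sigma_{k,b}(v_i)\le\lambda(\sigma_{k,b}(f)+Q\delta)\le\lambda(1+Q)\tau_k\le\tau_k .$$

So $h_i\in\Theta$. The mutual distances of the $h_i$ lie in $[2\omega,4Q\omega]$, and Lemma 3.1 gives $\ln N\le48Q^2m\omega^2+2\le 50Q^2m\omega^2$. ∎

## 4. A universal estimator

The estimator performs least squares on successively finer nets in shrinking balls, a scheme taken from [N] and [PN]. Here the nets are built in the empirical norm, for all $n$ and $b$ at once, and their crowded parts are discarded. For $j\ge0$ put

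$$R_j=2^{-j},\qquad L_j=2^{-9}mR_j^2 .$$

**The nets.** For $n\ge1$ and $\beta\in\{2^i:i\in\mathbb Z\}$, let $P_j(n,\beta)$ be a maximal subset of $\Sigma_{n,\beta}$ with mutual $\|\cdot\|_{\mathbf x}$-distances greater than $R_j/8$. It is a finite $(R_j/8)$-net of $\Sigma_{n,\beta}$. We take it to be $\{0\}$ when $\beta\Lambda\le R_j/8$ and extend it as $\beta$ grows, so that $P_j(n,\beta)\subset P_j(n,2\beta)$.

A pair $(n,\beta)$ is *admissible at level $j$* if

$$n\le L_j\quad\text{and}\quad n\beta^2\Lambda^2\le L_j .$$

A point $v\in P_j(n,\beta)$ is *retained* if at most $e^{L_j}$ points of $P_j(n,\beta)$ lie within $\|\cdot\|_{\mathbf x}$-distance $6R_j$ of it. Let $G_j$ consist of the retained points of all pairs admissible at level $j$. This set depends only on $\mathbf x=(x_1,\dots,x_m)$.

Every closed $\|\cdot\|_{\mathbf x}$-ball $U$ of radius $3R_j$ satisfies

$$|G_j\cap U|\le L_je^{L_j}\le e^{2L_j}. \tag{4.1}$$

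Indeed, fix $n$ and take the largest admissible $\beta$, if there is one, for which $U$ contains a retained point $v$ of $P_j(n,\beta)$. Because the nets are nested, all points of $G_j\cap U$ arising from this $n$ belong to $P_j(n,\beta)$. They lie within $6R_j$ of $v$, so there are at most $e^{L_j}$ of them.

**The descent.** Put $f^0=0$. Given $f^j$, let $f^{j+1}$ minimize $\mathcal E_{\mathbf z}$ over

$$\{v\in G_j:\ \|v-f^j\|_{\mathbf x}\le2R_j\}.$$

Stop when this set is empty, which happens at the latest when $L_j<1$. The estimator is $f_{\mathbf z}:=\pi f^{\rm last}$, where $f^{\rm last}$ is the last function obtained and $\pi$ is truncation to $[-1,1]$.

To make all choices measurable, build the nets greedily along fixed sequences that are uniformly dense in the sets $\Sigma_{n,\beta}$, and break ties in a fixed order.

**Theorem 4.1.** *Let $\mathcal S$ satisfy (1.2). The estimator $f_{\mathbf z}$, which is determined by $\mathcal S$ and $m$, has the following property. For every $\rho$, every $b>0$ and every $\tau$, with $\mu=\rho_X$ and $\Theta=A^\tau(\mathcal S,b,\mu)$,*

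$$\rho^m\{\mathbf z:\|f_{\mathbf z}-f_\rho\|\ge\eta\}\le\exp\Big(-\frac{cm\eta^2}{(1+b\epsilon_0)^2}\Big)$$

*whenever*

$$\eta\ge C\big((1+b\Lambda)\,\eta_m^*(\Theta,\mu)+d(f_\rho,\Theta)\big).$$

*The constants $C$ and $c$ are absolute.*

We first prove two lemmas. Put $C_0=2^{24}$ and $t_j=2^{-28}mR_j^2/M^2$.

**Lemma 4.1.** *Suppose $R_j\ge C_0(\kappa\omega+\|f-f_\rho\|)$ for some $f\in\Theta$. Then, with probability at least $1-4e^{-t_j}$, there is $w\in G_j$ with $\|w-f_\rho\|_{\mathbf x}\le R_j/4$.*

*Proof.* Put $\delta=R_j/128$ and $Q=5000$. Then $\delta\ge16QM\omega$. Take $n$ as in Lemma 3.3, and $g\in\Sigma_{n,b}$ with $\|f-g\|<\delta$. Then $\|f_\rho-g\|\le2\delta$. Let $\beta$ be the power of two in $[b,2b)$. By Lemma 3.3(a),

$$n\kappa^2\le600\,C_0^{-2}mR_j^2. \tag{4.2}$$

In particular $4n\kappa^2\le L_j$, so $(n,\beta)$ is admissible at level $j$.

Apply Lemma 2.1 to the two classes $\Sigma_{2n,4b}$ and $\{f_\rho-g\}$, with $B=4M$ and $t=t_j\ge2^{20}$. By Lemma 2.2, both classes have $\mathcal I\le320n\kappa^2$. So (4.2) gives

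$$\Delta^2\le289\,(320\cdot600\,C_0^{-2}+2^{-24})R_j^2\le\delta^2 .$$

We work on the event where both conclusions of Lemma 2.1 hold. There $\|f_\rho-g\|_{\mathbf x}\le13\delta\le R_j/8$. Choose $w\in P_j(n,\beta)$ with $\|w-g\|_{\mathbf x}\le R_j/8$. It remains to show that $w$ is retained.

Let $v_1,\dots,v_N$ be the points of $P_j(n,\beta)$ within empirical distance $6R_j$ of $w$. The differences $v_i-v_k$ and $v_i-g$ belong to $\Sigma_{2n,4b}$. For $i\ne k$,

$$16\delta<\|v_i-v_k\|_{\mathbf x}\le6\|v_i-v_k\|+\delta,$$

so $\|v_i-v_k\|\ge\delta$. Also $\|v_i-g\|_{\mathbf x}\le784\delta$, so

$$\|v_i-f\|\le6\cdot784\,\delta+2\delta\le Q\delta .$$

Lemma 3.3(b) gives $\ln N\le50Q^2m\omega^2\le L_j$. Thus $w\in G_j$. ∎

**Lemma 4.2.** *Fix $\mathbf x$, and suppose that some $w\in G_j$ satisfies $\|w-f_\rho\|_{\mathbf x}\le R_j/4$. With conditional probability at least $1-e^{-2L_j}$, the following implication holds: if $f^j$ is defined and $\|f^j-f_\rho\|_{\mathbf x}\le R_j$, then $f^{j+1}$ is defined and $\|f^{j+1}-f_\rho\|_{\mathbf x}\le R_{j+1}$.*

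*Proof.* Call $v\in G_j$ *bad* if $d_v:=\|v-f_\rho\|_{\mathbf x}$ lies in $(R_j/2,3R_j]$. Given $\mathbf x$, the variables $\xi_i=y_i-f_\rho(x_i)$ are independent and centered, and each ranges over an interval of length $2$. The inequality $\mathcal E_{\mathbf z}(v)\le\mathcal E_{\mathbf z}(w)$ is equivalent to

$$\frac1m\sum_i\xi_i(v-w)(x_i)\ge\frac{d_v^2-d_w^2}2 .$$

Since $\|v-w\|_{\mathbf x}\le d_v+d_w$, Hoeffding's inequality bounds its probability, for bad $v$, by

$$\exp(-m(d_v-d_w)^2/8)\le e^{-4L_j}.$$

By (4.1), with probability at least $1-e^{-2L_j}$ every bad point has larger empirical error than $w$.

If $\|f^j-f_\rho\|_{\mathbf x}\le R_j$, then $w$ is a candidate for $f^{j+1}$, and every candidate $v$ has $d_v\le3R_j$. On the above event the minimizer is not bad, so it has $d_v\le R_j/2$. ∎

*Proof of Theorem 4.1.* Since $|f_{\mathbf z}-f_\rho|\le2$, we may assume $\eta\le2$. Define $J\ge0$ by $\eta/64<R_J\le\eta/32$, and choose $f\in\Theta$ with $\|f-f_\rho\|\le d(f_\rho,\Theta)+\omega$. With $C=128C_0$, Lemma 4.1 applies at all levels $j\le J$.

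We have $\|f^0-f_\rho\|_{\mathbf x}\le R_0$ and $t_j\le L_j$. By Lemmas 4.1 and 4.2 and induction, outside an event of probability at most $5\sum_{j\le J}e^{-t_j}$, the function $f^{J+1}$ is defined and $\|f^{J+1}-f_\rho\|_{\mathbf x}\le R_J/2$. The later steps move it by at most $\sum_{j>J}2R_j=2R_J$, and truncation does not increase its distance to $f_\rho$. Hence

$$\|f_{\mathbf z}-f_\rho\|_{\mathbf x}\le3R_J .$$

On this event $f^{\rm last}\in G_j$ for some $j\ge J$. A pair admissible at level $j$ is admissible at level $J$. Therefore $f_{\mathbf z}-f_\rho$ belongs to one of the nonrandom classes

$$F_n=\{\pi h-f_\rho:\ h\in\Sigma_{n,\beta_n}\},\qquad\beta_n=\Lambda^{-1}(L_J/n)^{1/2},\qquad1\le n\le L_J .$$

Truncation is a contraction in the uniform norm, so Lemma 2.2 gives $\mathcal I(F_n)\le10L_J$. Apply Lemma 2.1 to each $F_n$ with $B=2$ and $t=2L_J$. Outside a further event of probability at most $2L_Je^{-2L_J}\le2e^{-t_J}$,

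$$\|f_{\mathbf z}-f_\rho\|\le18R_J+17(18L_J/m)^{1/2}<22R_J<\eta .$$

Finally, $t_j=4^{J-j}t_J$ and $t_J\ge2^{20}$. The total probability of failure is thus at most $12e^{-t_J}\le e^{-t_J/2}\le\exp(-cm\eta^2/M^2)$. ∎

## 5. Sharpness of the entropy condition

We show that Theorem 4.1 fails under any bound on the entropy numbers that is not square summable. It fails even if $b$ and $\tau$ are known, and the hard examples are noiseless. The idea of a measure under which the target is large and its competitors are small comes from [DKRZ]; see also [DSS], [GPS]. We arrange many such examples along a tree, so that their contributions add up only when the measure is unknown.

**Theorem 5.1.** *Let $1\ge\delta_1\ge\delta_2\ge\cdots\ge0$, $\delta_n\to0$ and $\sum\delta_n^2=\infty$. There are compact sets $X,\Omega\subset\mathbb R$ and a continuous kernel $K$, with $\epsilon_n(\mathcal K)\le\delta_n$ for $n\ge1$, that have the following property.*

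*Fix any $b$, $\tau$ and $H>1$. For all sufficiently large $m$ and every estimator $f_{\mathbf z}$, there are $\mu$ and $\rho\in\mathcal M(\Theta,\mu)$, where $\Theta=A^\tau(\mathcal K,b,\mu)$, such that*

$$\rho^m\{\mathbf z:\|f_{\mathbf z}-f_\rho\|\ge H\eta_m^*(\Theta,\mu)\}\ge1-1/H .$$

*Proof.* **The kernel.** Let $\Omega=\mathbb F_2^{\mathbb N}$, realized as the Cantor set, and let $u|n$ denote the first $n$ coordinates of $u$. Let $X_n$ be the finite set of pairs $(n,E)$ with $E\subset\mathbb F_2^n$. Realize $X=\{*\}\cup\bigcup_nX_n$ as a convergent sequence together with its limit $*$. Define

$$K((n,E),u)=\delta_n\mathbf 1_E(u|n),\qquad K(*,u)=0 .$$

The kernel is continuous because $\delta_n\to0$. If $u|n=u'|n$, then $\|K(\cdot,u)-K(\cdot,u')\|_\infty\le\delta_{n+1}$. Hence $\epsilon_n(\mathcal K)\le\delta_n$.

**The measures.** Put $\lambda=\min(1,b)$. Choose successively integers $q=2^s$, $k$ and $N$ such that

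$$q\ge\frac{8H^2(4b+3)^2}{\lambda^2},\qquad 64q\,2^{-k}+\sum_{n>2k}e^{-n/5}\le\frac1H,\qquad\sum_{2k<n\le N}\delta_n^2\ge8q^3 . \tag{5.1}$$

For $m\ge N$ put

$$p=\frac1{8qm},\qquad W=p\sum_{2k<n\le N}\delta_n^2\ge\frac{q^2}m,\qquad\eta=\lambda(W/8)^{1/2}.$$

Fix a nonzero $e\in\mathbb F_2^s$. For an $s\times n$ matrix $A$ over $\mathbb F_2$ and $a\in\mathbb F_2^s$, write $x(n,A,a)=(n,\{v:Av=a\})$.

For $u\in\Omega$, let $\mu_u$ be the law of the following random point $x$. Choose each level $n\in(2k,N]$ with probability $p$, and with the remaining probability put $x=*$. Given $n$, draw a uniform matrix $A$ and an independent fair bit $\xi$, and put

$$a=A(u|n)+\xi e,\qquad x=x(n,A,a).$$

Then $K(x,u)=\delta_n(1-\xi)$. Let $\rho_u$ be the law of $(x,\lambda K(x,u))$. Its regression function lies in $\Sigma_{1,b}$, and so in $\Theta_u:=A^\tau(\mathcal K,b,\mu_u)$.

**The measure is known.** Fix $u$ and work in $L_2(\mu_u)$. For $0\le l\le N$ let $h_l=K(\cdot,u)\mathbf 1_{X_1\cup\dots\cup X_l}$. If $u'|n\ne u|n$, then $K(x,u')\ne0$ with conditional probability $1/q$ at level $n$. Taking the largest $l\le N$ with $u'|l=u|l$, we get

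$$\|K(\cdot,u')-h_l\|^2\le W/q .$$

Moreover, $\|h_l\|^2\in[0,W]$ and $\|h_l-h_{l'}\|^2=\big|\|h_l\|^2-\|h_{l'}\|^2\big|$. Hence at most $q$ of the functions $h_l$ form a $(W/q)^{1/2}$-net for all of them. Let $V$ be their span. Every element of $\mathcal K$ is within $2(W/q)^{1/2}$ of $V$. Since $\tau_n\to0$, every element of $\Theta_u$ is within $2b(W/q)^{1/2}$ of $V$.

Let $\{\phi_j\}$ be an orthonormal basis of $V$, and consider the projection estimator

$$\sum_j\Big(\frac1m\sum_iy_i\phi_j(x_i)\Big)\phi_j. \tag{5.2}$$

On $\mathcal M(\Theta_u,\mu_u)$ its mean squared error is at most $4b^2W/q+q/m\le(4b^2+1)W/q$. By Markov's inequality and (5.1),

$$\eta_m^*(\Theta_u,\mu_u)\le(4b+3)(W/q)^{1/2}\le\eta/H. \tag{5.3}$$

**One function serves few $u$.** Fix $\varphi:X\to\mathbb R$. We claim that the points $u$ with $\|\varphi-f_{\rho_u}\|_{L_2(\mu_u)}<\eta$ have fewer than $64q$ distinct prefixes $u|k$.

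Let $\psi_n(A,a)$ be $\varphi(x(n,A,a))/(\lambda\delta_n)$ truncated to $[0,1]$, and put

$$\Gamma_n(A,a)=\tfrac12(1-\psi_n(A,a))^2+\tfrac12\psi_n(A,a+e)^2\in[0,1].$$

Then

$$\|\varphi-f_{\rho_u}\|^2_{L_2(\mu_u)}\ge\lambda^2p\sum_{2k<n\le N}\delta_n^2\,\mathbb E_A\Gamma_n(A,A(u|n)). \tag{5.4}$$

Under the uniform distribution of $(A,a)$ we have $\mathbb E\Gamma_n\ge1/4$. The functions $\chi_v=q\mathbf 1_{\{Av=a\}}-1$, $v\in\mathbb F_2^n$, are pairwise orthogonal, with $\mathbb E\chi_v^2\le q$. Also

$$\mathbb E_A\Gamma_n(A,Av)=\mathbb E\Gamma_n+\mathbb E(\Gamma_n\chi_v).$$

By the Cauchy–Schwarz inequality, the average of this quantity over any $64q$ distinct vectors $v$ is at least $1/4-1/8$. So the average of (5.4) over any $64q$ points $u$ with distinct prefixes $u|k$ is at least $\lambda^2W/8=\eta^2$. This proves the claim.

**The data do not reveal the prefix.** Let $u$ have independent fair coordinates. Generate $\mathbf z$ from $\rho_u^m$ using triples $(n_i,A_i,\xi_i)$ independent of $u$, one for each $x_i\ne*$. Delete the first $k$ columns of each $A_i$ and pad its rows with zeros to length $N-k$. Let $\mathcal R$ be the event that all the resulting rows are linearly independent.

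Condition on the levels. A nontrivial combination of rows whose highest level is $n$ vanishes with probability $2^{k-n}\le2^{-n/2}$. There are at most $q^{m_n}$ such combinations, where $m_n$ is the number of sample points of level at most $n$. Since $\mathbb Eq^{m_n}\le(1+npq)^m\le e^{n/8}$,

$$\mathbb P(\mathcal R^c)\le\sum_{n>2k}2^{-n/2}e^{n/8}\le\sum_{n>2k}e^{-n/5}.$$

Now fix triples for which $\mathcal R$ holds. Whatever the value of $u|k$, the remaining coordinates of $u$ make the vectors $a_i=A_i(u|n_i)+\xi_ie$ independent and uniform. The triples and the $a_i$ determine $\mathbf z$. Hence $u|k$ is uniform conditionally on these triples and $\mathbf z$.

By the claim and (5.1), the event $\|f_{\mathbf z}-f_{\rho_u}\|_{L_2(\mu_u)}<\eta$ has probability at most $64q2^{-k}+\mathbb P(\mathcal R^c)\le1/H$. The same bound therefore holds for some fixed $u$. Together with (5.3), this proves the theorem. ∎

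## 6. Explicit rates

Theorem 4.1 transfers to $f_{\mathbf z}$ every upper bound for $\eta_m$, including bounds proved with full knowledge of the class and the measure. We illustrate this under (1.1), which implies (1.2) with $\Lambda\le C(C_1,C_2,\gamma)$. For $m\ge2$ put

$$r_*=\tfrac12+\gamma,\qquad \theta_m(r)=\begin{cases}m^{-r_*/(1+2r_*)},&0<r\le r_*,\\ (\ln m/m)^{r/(1+2r)},&r>r_*.\end{cases}$$

**Theorem 6.1.** *Let $\mathcal S$ satisfy (1.1), let $r,D,b>0$, and put $\Theta=A^r(\mathcal S,D,b,\mu)$. Then $\eta_m^*(\Theta,\mu)\ll\theta_m(r)$. Consequently, for every $\mu$ and every $\rho\in\mathcal M(\Theta,\mu)$,*

$$\rho^m\{\mathbf z:\|f_{\mathbf z}-f_\rho\|\ge\eta\}\le e^{-cm\eta^2/(1+bC_1)^2}\quad\text{for}\quad\eta\ge C(r,D,b,C_1,C_2,\gamma)\,\theta_m(r).$$

*For $\mathcal S=\{j^{-\gamma}\cos2\pi jx\}_{j\ge1}$ and the Lebesgue measure on $[0,1]$, we have $\eta_m(\Theta,\mu)\asymp\theta_m(r)$.*

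*Proof.* We use a standard bound. If $\Theta$ has an $\epsilon$-net in $L_2(\mu)$ with $N$ elements, then

$$\eta_m^*(\Theta,\mu)\le C\big(\epsilon+(\ln(2N)/m)^{1/2}\big). \tag{6.1}$$

To see this, truncate the net to $[-1,1]$. For each of its elements $v$, the variable $(v(x)-y)^2-(f_\rho(x)-y)^2$ has mean $\|v-f_\rho\|^2$ and absolute value at most $4|v(x)-f_\rho(x)|$. By Bernstein's inequality, with probability at least $3/4$ all these variables have empirical means within $\frac12\|v-f_\rho\|^2+C\ln(2N)/m$ of their expectations. Least squares over the net then gives (6.1).

The class $\Theta$ lies in the closed convex hull of $\pm b\mathcal S$. So Theorem 1.2 with $V=1/\gamma$ provides nets with $\ln N\ll\epsilon^{-1/r_*}$. Also, (2.3) with $n=\lceil(2D/\epsilon)^{1/r}\rceil$ provides nets with $\ln N\ll\epsilon^{-1/r}\ln(2/\epsilon)$. Both bounds are uniform in $0<\epsilon<1$. We use the first for $r\le r_*$ and the second for $r>r_*$, and take $\epsilon=\theta_m(r)$ in (6.1). This proves the upper bound, and Theorem 4.1 gives the probability estimate.

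The trigonometric example satisfies (1.1) with $C_1=1$ and $C_2=2$. For an integer $n$ put

$$r'=\max(r,r_*),\qquad\eta=c'n^{-r'},\qquad N=\lceil4n^{(r'-1/2)/\gamma}\rceil\ge4n,$$

where $c'>0$ satisfies $3c'\le D$ and $4\cdot5^\gamma c'\le\min(b,1/2)$. For the sets $T$ of Lemma 1.1 define

$$h_T(x)=4\eta n^{-1/2}\sum_{j\in T}\cos2\pi jx .$$

The coefficients of $h_T$ with respect to $\mathcal S$ have sum at most $4\eta n^{1/2}N^\gamma\le\min(b,1/2)$, and $\|h_T\|\le3\eta\le Dn^{-r}$. Thus $h_T\in\Theta$ and $\|h_T\|_\infty\le1/2$. The mutual distances lie in $[2\eta,4\eta]$. If $\eta>\eta_m(\Theta,\mu)$, Lemma 3.1 gives

$$\tfrac15n\ln(N/n)\le48c'^2mn^{-2r'}+2 .$$

Let $C'$ be a large constant. For $r\le r_*$, this inequality fails when $n=\lceil C'm^{1/(1+2r_*)}\rceil$. For $r>r_*$, it fails when $n=\lceil C'(m/\ln m)^{1/(1+2r)}\rceil$, because then $\ln(N/n)\gg\ln m$. In both cases $\eta_m(\Theta,\mu)\ge\eta\gg\theta_m(r)$. ∎

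## 7. Discussion

**Comparison with Theorem 1.1.** The estimator of Theorem 4.1 needs neither $D$, nor $b$, nor a bound $R$ on $r$, and its constants do not depend on $r$ or $D$. Since $\tau$ is arbitrary, one may take $\tau_n=\sigma_{n,b}(f_\rho)$ whenever this sequence tends to zero. The estimator is then optimal for the smallest class $A^\tau(\mathcal S,b,\mu)$ that contains $f_\rho$.

For kernels with compact $\Omega\subset\mathbb R^k$, Theorem 3.2 of [T] assumes Hölder continuity in $u$. Condition (1.2) already holds when the modulus of continuity in $u$ is $O((\ln(1/t))^{-\alpha})$ with $\alpha>1/2$.

Under (1.1), Theorem 6.1 improves the rate of Theorem 1.1 by a power of $m$ for $r<r_*$ and by a power of $\ln m$ for $r=r_*$. For $r>r_*$ that rate is the correct worst case over systems, but it can be far from optimal for a given system.

**Example.** Let $K(x,u)=e^{-|x-u|^2}$ on $[0,1]^d\times[0,1]^d$. Every $K(\cdot,u)$ is uniformly within $O(e^{-l})$ of a polynomial of degree $l$. The estimator (5.2) with $l=\lceil\ln m\rceil$ shows that $\eta_m\ll((\ln m)^d/m)^{1/2}$. By Theorem 4.1, $f_{\mathbf z}$ has this nearly parametric accuracy for every $r$, however small.

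**The confidence bound and the term $m^{-1/2}$.** A nonzero class $\Theta=A^\tau$ contains a function $h$ with $\|h\|>0$ and $\|h\|_\infty\le1/2$. Let $\eta\le\|h\|$. Applying (3.1) and the Bretagnolle–Huber inequality to $\pm\eta h/\|h\|$ gives

$$\mathbf{AC}_m(\mathcal M(\Theta,\mu),\eta)\ge\tfrac14e^{-6m\eta^2}.$$

So the exponent $m\eta^2$ in Theorem 4.1 has the right order, as in [DKPT]. Likewise, (3.1) and Pinsker's inequality applied to three equally spaced multiples of $h$ give $\eta_m\ge c\min(m^{-1/2},\|h\|)$.

**Other related work.** We know of two kinds of earlier results.

The first kind allows an unknown $\mu$, but is optimal only in the worst case over dictionaries or measures. This includes the bounds for sparse hulls of finite dictionaries in [WPGY] and [RST]. Upper bounds for greedy estimators with unknown $\mu$ are in [BCDD]. The rate $\theta_m(r_*)$ for a fixed convex hull is also known [BKP]. Theorem 6.1 combines standard estimates of this kind, and its role here is to make the comparison with [T] explicit.

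The second kind is optimal for an individual class and measure, and rests on the local entropy method of Le Cam and Birgé (see [B], [YB]). The closest result is that of Prasadan and Neykov [PN], who determine the minimax rate of bounded star-shaped classes under Gaussian noise and a moment condition. Their estimator is given both the class and a norm equivalent to that of $L_2(\mu)$. Bartl and Mendelson [BM] also assume access to such a norm. In Theorem 4.1 neither is given, and the class itself depends on the unknown measure.

For classification, knowledge of $\mu$ can help by an unbounded factor ([DKRZ], [DSS], [GPS]); see [DP] for a recent account. Theorems 4.1 and 5.1 give the exact entropy threshold for this effect on the classes $A^\tau$.

Lemma 3.2 is related to the entropy bounds for $n$-term approximation in [Mak] and [LS], and its count of fractional coordinates is in the spirit of [BF]. Our argument needs two features that those bounds do not supply together: the coefficient bound $b$ is preserved, and the ball consists of short sums.

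Finally, $f_{\mathbf z}$ searches over large nets, and we make no claim about its computational cost. The question in [T] about a practical estimator for large $r$ is not settled here.
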